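\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\N}{\mathbb{N}}
\newcommand{\kdp}{{k^\delta_{\mathrm{dp}}}}
\newcommand{\mdp}{{m^\delta_{\mathrm{dp}}}}
\newcommand{\xdp}{x^\delta_{\kdp,\mdp}}

\title{A short convergence proof for the discretisation-adaptive discrepancy principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discretisation-adaptive discrepancy principle of Jahn selects both the dimension and the stopping index of a Landweber iteration for a linear inverse problem with white noise. We give a short, elementary proof of its convergence rate for arbitrary compact operators and general source conditions. The proof rests on one observation: up to a fixed factor, the selected iterate satisfies the discrepancy criterion in every larger dimension as well. A single splitting of the spectrum then gives the rate. Neither a bias-variance decomposition nor an interpolation inequality is needed, and the convexity hypothesis on the source condition can be dropped.
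\end{abstract}

\section{Introduction}

Let $\mathcal X$ and $\mathcal Y$ be infinite-dimensional real Hilbert spaces, and let $K:\mathcal X\to\mathcal Y$ be compact, with dense range and $\|K\|\le1$. The task is to recover $x^\dagger\in\mathcal N(K)^\perp$ from the observation
\begin{equation}\label{eq:model}
y^\delta=y^\dagger+\delta Z,\qquad y^\dagger=Kx^\dagger,
\end{equation}
where $Z$ is white noise and the noise level $\delta>0$ is known. We write $(\sigma_j,v_j,u_j)_{j\in\N}$ for the singular system of $K$, with $1\ge\sigma_1\ge\sigma_2\ge\dots>0$ and $Kv_j=\sigma_ju_j$, and we put $P_m:=\sum_{j\le m}(\cdot,u_j)u_j$. The only property of the noise that we use is
\begin{equation}\label{eq:lln}
\frac1m\|P_mZ\|^2=\frac1m\sum_{j=1}^m(Z,u_j)^2\to1\quad\text{almost surely as }m\to\infty.
\end{equation}
By the strong law of large numbers, this holds whenever the $(Z,u_j)$ are i.i.d.\ with second moment one.

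White noise has infinite norm, so the classical discrepancy principle has to be modified for \eqref{eq:model}. Blanchard and Math\'e \cite{BM} smooth the residual, whereas Blanchard, Hoffmann and Rei\ss{} \cite{BHR} work in one fixed finite dimension. For spectral cut-off, Jahn \cite{Jopt,Jorac} applies the principle in every dimension and keeps the largest truncation level. Related rules were later studied for unknown noise level by Jahn \cite{Jfree} and for averaged integral equations by Griebel and Jahn \cite{GJ}.

This article concerns the version for the Landweber method, which is due to Jahn \cite{J}. In dimension $m$ the iterates are
\[
x^\delta_{0,m}:=0,\qquad x^\delta_{k+1,m}:=x^\delta_{k,m}-(P_mK)^*\big(P_mKx^\delta_{k,m}-P_my^\delta\big).
\]
For a fixed $\tau>1$, the residual norm and the stopping index of the discrepancy principle are
\begin{equation}\label{eq:dp}
R(k,m):=\|P_mKx^\delta_{k,m}-P_my^\delta\|,\qquad
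k(m):=\min\{k:\ R(k,m)\le\tau\sqrt m\,\delta\}.
\end{equation}
It makes no difference below whether $k=0$ is admitted in the minimum. The dimension is chosen by Algorithm 1, with the threshold
\[
\eta:=\frac1{2\tau e^4}.
\]

\begin{algorithm}[h]
\caption{The discretisation-adaptive discrepancy principle of \cite{J}}
\begin{algorithmic}[1]
\STATE $n:=0$, $m^0:=0$;
\REPEAT
\STATE $n:=n+1$;
\STATE $m^n:=$ the smallest maximiser of $k(m)$ over $m>m^{n-1}$;
\UNTIL{$R(2k(m^n),m^n)\ge\eta\,R(k(m^n),m^n)>0$}
\STATE return $\xdp$, where $\mdp:=m^n$ and $\kdp:=k(m^n)$.
\end{algorithmic}
\end{algorithm}

The main result of \cite{J}, Theorem 2.2 there, is a convergence rate for this algorithm under general source conditions. The proof in \cite{J} is the only one we know. It first bounds $\mdp$ and then treats three errors separately. The data propagation error is handled by a case distinction on $\kdp$. The approximation error is handled by a conditional stability estimate of Hohage \cite{H}, which requires a convexity hypothesis. The discretisation error needs a comparison of stopping indices and a second use of that estimate.

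Our proof differs in two ways. First, we show that the two requirements built into Algorithm 1 together imply
\[
\|P_M(K\xdp-y^\delta)\|\le\frac\tau\eta\sqrt M\,\delta\qquad\text{for every }M\ge\mdp.
\]
This inequality is deterministic and takes a few lines to prove. It controls the whole low-frequency error at once, however small $\mdp$ may be, and it replaces the three-term analysis. Second, we cut the spectrum slightly below the usual balancing point, where the remaining signal is only a small fraction of the noise. The bound on $\mdp$ then follows from three direct estimates.

Several ingredients come from earlier work. The event on which we argue, the outline of the bound on $\mdp$, and the fact that the test in line 5 bounds $(1-\sigma_m^2)^k$ from below are all from \cite{J}. For spectral cut-off, Jahn \cite{Jorac} observed that maximising the truncation level amounts to a Lepski-type rule in the data space, and the inequality above is a Landweber counterpart of that observation. Splitting the spectrum in order to pass from the residual to the error is a standard device. For related arguments see Math\'e and Pereverzev \cite{MP}, Math\'e \cite{M} and \cite{BHR}.

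Before turning to the general statement we record its most familiar special case.

\begin{corollary}\label{cor:holder}
Let $q,\nu>0$ and $\sigma_j^2\asymp j^{-q}$. There is a constant $C$ such that, with probability tending to one as $\delta/\rho\to0$,
\[
\|\xdp-x^\dagger\|\le C\rho\,(\delta/\rho)^{\frac{\nu}{\nu+1+1/q}}
\]
holds simultaneously for all $x^\dagger=(K^*K)^{\nu/2}\xi$ with $\|\xi\|\le\rho$.
\end{corollary}

Section \ref{sec:results} states the theorem and compares its hypotheses with those of \cite{J}. Section \ref{sec:proofs} contains the proofs, which use no outside result on regularisation.

\section{Main results}\label{sec:results}

By an index function we mean a continuous, strictly increasing function $\varphi$ on $[0,\|K\|^2]$ with $\varphi(0)=0$. We associate with it
\[
\mathcal X_{\varphi,\rho}:=\{\varphi(K^*K)\xi:\ \|\xi\|\le\rho\},\qquad \psi(\lambda):=\sqrt\lambda\,\varphi(\lambda).
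\]
To express the rate, extend $j\mapsto\sigma_j^2$ by linear interpolation to a continuous nonincreasing function $x\mapsto\sigma_x^2$ on $[1,\infty)$. For $0<\alpha\le\|K\|^2$ put
\[
x_\alpha:=\min\{x\ge1:\ \sigma_x^2=\alpha\},\qquad
\Theta(\alpha):=\frac{\alpha\varphi^2(\alpha)}{x_\alpha}=\frac{\psi^2(\alpha)}{x_\alpha}.
\]
The function $\Theta$ is strictly increasing, but it jumps at repeated singular values. For small $t>0$ we therefore set $\Theta^{-1}(t):=\inf\{\alpha:\Theta(\alpha)\ge t\}$. This agrees with the ordinary inverse wherever the latter is defined.

\begin{assumption}\label{as}
$\varphi$ is an index function, and there is $\gamma\ge1$ such that
\begin{equation}\label{eq:qual}
\sup_{0<\lambda\le\|K\|^2}(1-\lambda)^k\psi(\lambda)\le\gamma\,\psi(1/k)\qquad\text{for all integers }k\ge\|K\|^{-2}.
\end{equation}
\end{assumption}

Assumption 2.1 of \cite{J} demands \eqref{eq:qual} with $\gamma=1$. It also demands the same inequality for $\varphi$, and the convexity of $\lambda\mapsto\lambda\,(\varphi^2)^{-1}(\lambda)$. The following statement therefore contains Theorem 2.2 of \cite{J}.

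\begin{theorem}\label{th}
Let $K$ be compact with dense range and $\|K\|\le1$, let $\tau>1$, and suppose that \eqref{eq:lln} and Assumption \ref{as} hold. There are a constant $L$, depending only on $\tau$ and $\gamma$, and events $\Omega_{\delta/\rho}$ with $\mathbb P(\Omega_{\delta/\rho})\to1$ as $\delta/\rho\to0$, on which Algorithm 1 terminates for every $x^\dagger\in\mathcal X_{\varphi,\rho}$ and
\[
\sup_{x^\dagger\in\mathcal X_{\varphi,\rho}}\|\xdp-x^\dagger\|\le L\rho\,\varphi\left(\Theta^{-1}\left(\frac{\delta^2}{\rho^2}\right)\right).
\]
\end{theorem}

\subsection{Additional remarks}

Two points in the formulation of \cite{J} have to be made precise for the theorem to be meaningful.

\begin{remark}[The recursion]
In \cite{J} the maximisation in line 4 is printed over $m\ge m^{n-1}$, starting from $m^0=1$. Read literally, this gives $m^1=m^2=\cdots$, so the loop never ends if the first test fails. We use the intended strict inequality. Whenever the literal version stops, the two versions return the same iterate. The test is written in \cite{J} as a quotient, and the condition ``$>0$'' in line 5 only says that this quotient is defined.
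\end{remark}

\begin{remark}[The noise]
In \cite{J}, white noise is described as centred, with identity covariance and with the same law for all $(Z,y)$, $\|y\|=1$. The proof there also relies on a concentration result, Proposition 3.1 of \cite{J}, which is derived in \cite{Jopt,Jorac} for i.i.d.\ coordinates and whose limit statement is \eqref{eq:lln}. Thus \eqref{eq:lln} is already used in \cite{J}.

It cannot simply be omitted. Let $G$ be Gaussian white noise, and let $S$ be independent of $G$, equal to $2\tau$ with probability $(2\tau)^{-2}$ and to $0$ otherwise. Then $Z=SG$ has the three listed properties. Almost surely on $\{S=2\tau\}$, however, $R(k,m)/(\sqrt m\,\delta)\to2\tau$ as $m\to\infty$ for each fixed $k$. Hence $k(m)\to\infty$, and the maximiser in line 4 does not exist.
\end{remark}

The particular value of $\eta$ is not essential. Corollary 2.1 of \cite{J} allows thresholds close to $1/\tau$ for polynomially and exponentially ill-posed problems. Our argument gives this for every operator.

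\begin{corollary}\label{cor:eta}
Theorem \ref{th} remains true if Algorithm 1 is run with any fixed threshold $\eta\in(0,1/\tau)$. The constant $L$ then also depends on $\eta$.
\end{corollary}

\section{Proofs}\label{sec:proofs}

Write $\lambda_j:=\sigma_j^2$, $y_j:=(y^\delta,u_j)$ and $T:=\mathrm{Id}-KK^*$. The operator $T$ is a contraction that commutes with every $P_m$. Induction on $k$ gives
\begin{equation}\label{eq:svd}
x^\delta_{k,m}=\sum_{j\le m}\frac{1-(1-\lambda_j)^k}{\sigma_j}\,y_jv_j,\qquad
R(k,m)^2=\|T^kP_my^\delta\|^2=\sum_{j\le m}(1-\lambda_j)^{2k}y_j^2 .
\end{equation}
So $R(k,m)$ decreases to zero as $k\to\infty$, and each $k(m)$ is finite. We call a dimension $m$
\begin{itemize}
\item \emph{dominant} if $k(m)\ge k(m')$ for all $m'\ge m$;
\item \emph{accepted} if $R(2k(m),m)\ge\eta R(k(m),m)>0$.
\end{itemize}
If the sequence $k(\cdot)$ is bounded, then line 4 of Algorithm 1 is well defined and lists the dominant dimensions in increasing order. In that case $\mdp$ is the smallest dimension that is both dominant and accepted, provided there is one.

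The following proposition is the heart of the proof. It holds for arbitrary data.

\begin{proposition}\label{prop}
If $m$ is dominant and accepted, then
\[
\|P_M(Kx^\delta_{k(m),m}-y^\delta)\|\le\frac\tau\eta\sqrt M\,\delta\qquad\text{for all }M\ge m.
\]
\end{proposition}

\begin{proof}
Put $k=k(m)$. Since $1-\lambda_j\le1-\lambda_m$ for $j\le m$, \eqref{eq:svd} gives $R(2k,m)\le(1-\lambda_m)^kR(k,m)$. As $m$ is accepted, it follows that
\[
(1-\lambda_j)^k\ge(1-\lambda_m)^k\ge\eta\qquad\text{for all }j>m.
\]
The $j$-th coefficient of $y^\delta-Kx^\delta_{k,m}$ is $(1-\lambda_j)^ky_j$ for $j\le m$ and $y_j$ for $j>m$. In both cases its modulus is at most $\eta^{-1}(1-\lambda_j)^k|y_j|$. Since $m$ is dominant we have $k\ge k(M)$, and therefore
\[
\|P_M(Kx^\delta_{k,m}-y^\delta)\|\le\frac{R(k,M)}\eta\le\frac{R(k(M),M)}\eta\le\frac\tau\eta\sqrt M\,\delta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th}}

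Fix $\varepsilon:=\min\{(\tau-1)/3,\,1/10\}$, so that $1+3\varepsilon\le\tau$. We begin by choosing where to cut the spectrum. The function $s\mapsto\psi(\sigma_s^2)/\sqrt s$ is continuous and positive, and it decreases strictly to zero. For small $\delta/\rho$ there is thus a unique $s\ge1$ with
\begin{equation}\label{eq:balance}
\gamma\rho\,\psi(\sigma_s^2)=\frac\varepsilon2\sqrt s\,\delta,
\end{equation}
and $s\to\infty$ as $\delta/\rho\to0$. Set
\[
a:=\sigma_s^2,\qquad N:=\lfloor s\rfloor,\qquad k_*:=\lceil1/a\rceil .
\]
Then $\lambda_{N+1}\le a\le\lambda_N$, and we take $\delta/\rho$ so small that $a\le1/3$. Every $\alpha<a$ has $x_\alpha>s$, and hence $\Theta(\alpha)<\psi^2(a)/s<\delta^2/\rho^2$. Thus $a\le\Theta^{-1}(\delta^2/\rho^2)$, and it suffices to bound the error by $L\rho\varphi(a)$.

Let $x^\dagger=\varphi(K^*K)\xi$ with $\|\xi\|\le\rho$, so that $(y^\dagger,u_j)=\psi(\lambda_j)(\xi,v_j)$. By \eqref{eq:qual} and the monotonicity of $\psi$, both $\|T^{k_*}y^\dagger\|$ and $\|(\mathrm{Id}-P_N)y^\dagger\|$ are at most $\gamma\rho\psi(a)$. With \eqref{eq:balance} and $s\le4N$ this gives
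\begin{equation}\label{eq:signal}
\|T^{k_*}y^\dagger\|\le\varepsilon\sqrt N\,\delta,\qquad\|(\mathrm{Id}-P_N)y^\dagger\|\le\varepsilon\sqrt N\,\delta .
\end{equation}
The event
\[
\Omega_{\delta/\rho}:=\Big\{(1-\varepsilon)\sqrt m\le\|P_mZ\|\le(1+\varepsilon)\sqrt m\ \text{ for all }m\ge N\Big\}
\]
does not depend on $x^\dagger$. Its probability tends to one by \eqref{eq:lln}, because $N\to\infty$. From now on we work on this event, and the argument is deterministic. For $m\ge N$ put $W(m):=\|(P_m-P_N)y^\delta\|$. The triangle inequality and \eqref{eq:signal} yield
\begin{equation}\label{eq:W}
\big((1-\varepsilon)\sqrt m-(1+2\varepsilon)\sqrt N\big)\delta\le W(m)\le(1+2\varepsilon)\sqrt m\,\delta .
\end{equation}

\begin{lemma}\label{lem}
We have $k(m)\le k_*$ for all $m\ge N$. Algorithm 1 terminates with $\mdp\le M$, where $M:=\lceil\tau^2/\varepsilon^2\rceil\,n$ and $n:=9N$.
\end{lemma}

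\begin{proof}
For $m\ge N$, \eqref{eq:signal} gives
\[
R(k_*,m)\le\|T^{k_*}y^\dagger\|+\delta\|P_mZ\|\le(1+2\varepsilon)\sqrt m\,\delta\le\tau\sqrt m\,\delta .
\]
This proves the first claim. In particular $k(\cdot)$ is bounded.

Next, every $m\ge n$ is accepted. Indeed, \eqref{eq:W} gives $W(m)\ge(0.9-1.2/3)\sqrt m\,\delta=\frac12\sqrt m\,\delta$. Also, $k_*a\le1+a$ and $a\le1/3$ imply $(1-a)^{2k_*}\ge\exp(-2k_*a/(1-a))\ge e^{-4}$. Keeping only the indices $j>N$ in \eqref{eq:svd}, we get
\begin{equation}\label{eq:accept}
R(2k(m),m)\ge R(2k_*,m)\ge(1-a)^{2k_*}W(m)\ge\eta\tau\sqrt m\,\delta\ge\eta R(k(m),m).
\end{equation}
The same chain shows that $R(k(m),m)\ge R(2k(m),m)>0$.

Finally, for $m\ge M$ we have $\tau\sqrt n\le\varepsilon\sqrt m$, so
\[
R(k(n),m)\le R(k(n),n)+W(m)\le\tau\sqrt n\,\delta+(1+2\varepsilon)\sqrt m\,\delta\le\tau\sqrt m\,\delta .
\]
Thus $k(m)\le k(n)$ for all $m\ge M$. A maximiser of $k(\cdot)$ on $\{n,\dots,M\}$ is therefore dominant, and it is accepted by the preceding step.
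\end{proof}

It remains to estimate the error of $\hat x:=\xdp$. Both $\hat x$ and $x^\dagger$ lie in the closed span of the $v_j$. Let $Q$ be the orthogonal projection onto the closed span of $\{v_j:j>N\}$.

For the low frequencies we use $\lambda_j\ge a$ for $j\le N$, followed by Proposition \ref{prop}, which applies because $\mdp\le M$:
\begin{equation}\label{eq:low}
\|(\mathrm{Id}-Q)(\hat x-x^\dagger)\|\le\frac{\|P_MK(\hat x-x^\dagger)\|}{\sqrt a}
\le\frac{\|P_M(K\hat x-y^\delta)\|+\delta\|P_MZ\|}{\sqrt a}
\le\Big(\frac\tau\eta+\tau\Big)\delta\sqrt{\frac Ma}.
\end{equation}

At the high frequencies, $\hat x$ and $x^\dagger$ are both small. The source condition gives $\|Qx^\dagger\|\le\rho\varphi(a)$. The vector $Q\hat x$ vanishes unless $\mdp>N$, in which case $\kdp\le k_*\le2/a$ by Lemma \ref{lem}. Then \eqref{eq:svd} and the inequality $1-(1-\lambda)^k\le k\lambda$ show that $|(\hat x,v_j)|\le\kdp\,\sigma_j|y_j|\le2|y_j|/\sqrt a$ for $j>N$. Since $\mdp\le M$, we obtain from \eqref{eq:W} that
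\begin{equation}\label{eq:high}
\|Q(\hat x-x^\dagger)\|\le\frac{2W(M)}{\sqrt a}+\rho\varphi(a)\le2\tau\delta\sqrt{\frac Ma}+\rho\varphi(a).
\end{equation}

By \eqref{eq:balance}, $\delta\sqrt{N/a}\le\delta\sqrt{s/a}=2\gamma\rho\varphi(a)/\varepsilon$. Adding \eqref{eq:low} and \eqref{eq:high} therefore gives
\[
\|\hat x-x^\dagger\|\le L\rho\varphi(a),\qquad
L:=1+\frac{2\gamma\tau}\varepsilon\Big(3+\frac1\eta\Big)\sqrt{\frac MN}.
\]
The ratio $M/N=9\lceil\tau^2/\varepsilon^2\rceil$ depends only on $\tau$, so Theorem \ref{th} is proved. \qed

\subsection{Proof of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:holder}]
Here $\varphi(\lambda)=\lambda^{\nu/2}$ and $\psi(\lambda)=\lambda^p$ with $p=(\nu+1)/2$. Since
\[
(1-\lambda)^k\lambda^p\le e^{-k\lambda}\lambda^p\le(p/e)^pk^{-p},
\]
Assumption \ref{as} holds with $\gamma=\max\{1,(p/e)^p\}$. From $x_\alpha\asymp\alpha^{-1/q}$ we get $\Theta(\alpha)\asymp\alpha^{\nu+1+1/q}$. Theorem \ref{th} now gives the stated rate.
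\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:eta}]
Choose $\varepsilon\in(0,1/10]$ with $1+3\varepsilon\le\tau$ and $(1-2\varepsilon)^2\ge\tau\eta$. Repeat the proof of Theorem \ref{th} with $\gamma':=2\gamma^2e^{1/\varepsilon}$ in place of $\gamma$ in \eqref{eq:balance}, and with
\[
k_*:=\lfloor\varepsilon/a\rfloor,\qquad n:=\lceil4/\varepsilon^2\rceil N .
\]
We still have $k_*\le2/a$, so only \eqref{eq:signal} and \eqref{eq:accept} need to be checked again.

For small $a$ we have $k_*\ge\max\{2,\|K\|^{-2}\}$. Apply \eqref{eq:qual} with $k=\lceil1/a\rceil$ at the point $\lambda=1/k_*$. As $\lceil1/a\rceil/k_*\to1/\varepsilon$ for $a\to0$, this gives, for small $a$,
\[
\psi(1/k_*)\le\gamma\,(1-1/k_*)^{-\lceil1/a\rceil}\psi(a)\le2\gamma e^{1/\varepsilon}\psi(a).
\]
Hence $\|T^{k_*}y^\dagger\|\le\gamma\rho\psi(1/k_*)\le\gamma'\rho\psi(a)$, and \eqref{eq:signal} follows as before.

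For $m\ge n$ we have $2\sqrt N\le\varepsilon\sqrt m$, so \eqref{eq:W} yields $W(m)\ge(1-2\varepsilon)\sqrt m\,\delta$. Bernoulli's inequality gives $(1-a)^{2k_*}\ge1-2\varepsilon$. Thus $(1-a)^{2k_*}W(m)\ge\eta\tau\sqrt m\,\delta$, which is what \eqref{eq:accept} requires.
\end{proof}

\begin{thebibliography}{10}

\bibitem{BHR}
G.~Blanchard, M.~Hoffmann and M.~Rei\ss.
Optimal adaptation for early stopping in statistical inverse problems.
\emph{SIAM/ASA J. Uncertain. Quantif.} \textbf{6} (2018), 1043--1075.

\bibitem{BM}
G.~Blanchard and P.~Math\'e.
Discrepancy principle for statistical inverse problems with application to conjugate gradient iteration.
\emph{Inverse Problems} \textbf{28} (2012), 115011.

\bibitem{GJ}
M.~Griebel and T.~Jahn.
Efficient solution of ill-posed integral equations through averaging.
\emph{IMA J. Numer. Anal.} (2025). arXiv:2401.16250.

\bibitem{H}
T.~Hohage.
Regularization of exponentially ill-posed problems.
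\emph{Numer. Funct. Anal. Optim.} \textbf{21} (2000), 439--464.

\bibitem{J}
T.~Jahn.
Discretisation-adaptive regularisation of statistical inverse problems.
arXiv:2204.14037 (2022).

\bibitem{Jopt}
T.~Jahn.
Optimal convergence of the discrepancy principle for polynomially and exponentially ill-posed operators under white noise.
\emph{Numer. Funct. Anal. Optim.} \textbf{43} (2022), 145--167.

\bibitem{Jorac}
T.~Jahn.
A probabilistic oracle inequality and quantification of uncertainty of a modified discrepancy principle for statistical inverse problems.
\emph{Electron. Trans. Numer. Anal.} \textbf{57} (2022), 35--56.

\bibitem{Jfree}
T.~Jahn.
Noise level free regularization of general linear inverse problems under unconstrained white noise.
\emph{SIAM/ASA J. Uncertain. Quantif.} \textbf{11} (2023), 591--615.

\bibitem{M}
P.~Math\'e.
What do we learn from the discrepancy principle?
\emph{Z. Anal. Anwend.} \textbf{25} (2006), 411--420.

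\bibitem{MP}
P.~Math\'e and S.~V.~Pereverzev.
Geometry of linear ill-posed problems in variable Hilbert scales.
\emph{Inverse Problems} \textbf{19} (2003), 789--803.

\end{thebibliography}

\end{document}
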